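\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Phit}{P_{\sf Hit}}
\newcommand{\Pav}{P^*_{\sf avg}}
\newcommand{\Pnode}{P^*_{\sf node}}
\newcommand{\PA}{P_{\sf Hit,A}}
\newcommand{\PB}{P_{\sf Hit,B}}
\newcommand{\dP}{d_{\sf P}}
\newcommand{\dC}{d_{\sf C}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotically Optimal Spatially Correlated Caching for Dense Device-to-Device Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the cache hit probability of a device-to-device (D2D) network over all stationary content placement policies. The caches form a planar Poisson point process and have a fixed communication radius, and a receiver has on average $\mu$ caches in range. Earlier designs tune a chosen family of thinnings, such as Mat\'ern hard-core placement. We give an explicit water-filling expression $H$ that no policy can exceed, and approach it by storing each file near a triangular lattice whose spacing is a closed-form function of its popularity. Under an average storage constraint, this \emph{lattice content placement} achieves at least $(1-1.1\mu^{-3/4}-1.21e^{-\mu/4})H$ for every library, cache size and popularity distribution. For large $\mu$ the order $\mu^{-3/4}$ is exact in the worst case, whatever the policy. For large Zipf libraries with exponent in $(0,1)$, the exact order is $(\log\mu)/\mu$. If the storage constraint is imposed at every node, we achieve a relative loss of $O((\log\mu/\mu)^{3/4})$. In contrast, for equally popular files at a critical load, hard-core placement stays a constant below the optimum as $\mu\to\infty$, for all feasible exclusion radii.
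\end{abstract}

\section{Introduction}
A D2D network relieves the cellular infrastructure only when a requested file is stored within radio range of the requesting user. The probability of this event is the \emph{hit probability}. Two nearby copies of a file serve largely the same users, so a good placement keeps the copies apart. Malak, Al-Shalash and Andrews \cite{MAA} turned this observation into a design for Poisson networks, and asked which negatively dependent placement is best. We answer this question asymptotically for dense networks, allowing any form of dependence between the caches.

\subsection{Related Work and Motivation}
One line of research fixes a family of policies and optimizes its parameters. Geographic content placement (GCP) \cite{BG} is optimal when the caches are filled independently of each other. Average and per-cache storage constraints are compared in \cite{ABG}. In hard-core placement (HCP) \cite{MAA}, each file is stored on a Mat\'ern type II thinning of the nodes. The main result there, \cite[Theorem 2]{MAA}, selects the caching probabilities by a Lambert function formula, obtained from an approximate hit probability under the average constraint. Soft-core \cite{MMY} and $\gamma$-exclusion \cite{MMA} placements randomize the exclusion radii and report further gains. These works do not determine how far their policies are from the best possible one.

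A second line treats unrestricted placements. For a given finite network, there are constant-factor approximation algorithms \cite{Femto} and Gibbs samplers that approach an optimal placement \cite{CBK}. For infinite networks, B{\l}aszczyszyn and Hirsch \cite{BH} treat caching as an optimal stationary marking problem, in a framework concerned with existence and local optimality. Giovanidis and Avranas \cite{GA} bound the hit probability by letting a user who sees $k$ caches of size $N$ access the $kN$ most popular files. This bound ignores the fact that discs do not tile the plane, and it need not become tight in dense networks (Sect.~\ref{sec:compare}).

We draw on several known ideas. L.~Fejes T\'oth \cite{FT} proved that, among arrangements of equal discs with a given density, the triangular lattice covers the largest part of the plane. Stability versions of his moment theorem are also known \cite{Gruber}. Activating nodes close to a triangular pattern is a familiar device in sensor scheduling \cite{ZH}, and regular replication with popularity-dependent density appears in \cite{GPT} for multihop grids. Packing and covering densities govern the dense limits of several optimization problems on random geometric graphs \cite{MP}. To respect the capacity of each node, we adapt the heat-flow approach \cite{AST,AG} to the random matching theorem of \cite{AKT}.

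\subsection{Contributions and A High Level Summary}
We use the Poisson Boolean model of \cite{MAA}, in which a receiver has on average $\mu$ caches in range. Fading, interference and mobility are not modeled.

{\bf A caching distribution with a guarantee against all policies.} Theorem~\ref{th:A} gives a closed-form caching distribution and a value $H$ that no stationary policy exceeds. Under the average storage constraint of \cite{MAA}, a lattice policy attains $H$ up to the relative error $1.1\mu^{-3/4}+1.21e^{-\mu/4}$. This is below $10\%$ for $\mu\ge 30$, independently of the library, the cache size and the demand.

{\bf Caches that never overflow.} Theorem~\ref{th:B} attains the same $H$, up to a relative error $O((\log\mu/\mu)^{3/4})$ for large $\mu$, with the storage constraint enforced at every node. Hence the relaxation used in \cite{MAA,MMY,MMA} is asymptotically lossless, even for caches that hold a single file.

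{\bf The exact order of the error.} Theorem~\ref{th:sharp} shows that, for large $\mu$, every policy loses order $\mu^{-3/4}$ on a critical instance. For large Zipf libraries with exponent in $(0,1)$, the optimal relative loss under the average constraint has order $(\log\mu)/\mu$, and the lattice policy achieves this order too. The converse rests on the absence of long, accurate strips of equilateral triangles in a Poisson process.

{\bf Comparison with hard-core placement.} Sect.~\ref{sec:compare} gives an instance on which the optimum tends to $0.9068\ldots$ as $\mu\to\infty$, while HCP cannot exceed $0.8617$ for $\mu\ge4$.

\section{System Model and Problem Formulation}
The caches form a Poisson point process (PPP) $\Phi$ of intensity $\lambda_t$ in $\mathbb{R}^2$. A cache at $x$ serves the closed disc $B_x(R)$, and we put
\[
\mu=\lambda_t\pi R^2 .
\]
The library has $M$ files of unit size, and the cache size is an integer $N$ with $1\le N<M$. File $m$ is requested with probability $p_r(m)$, where $p_r(1)\ge\dots\ge p_r(M)>0$. The Zipf law $p_r(m)\propto m^{-\gamma_r}$ is a special case. The letters $c$, $C$ and $\mu_0$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

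\subsection{Cache Hit Probability}
\begin{defi}
A \emph{placement policy} is a family of subsets $\Phi_1,\dots,\Phi_M$ of $\Phi$ that is jointly stationary with $\Phi$. The nodes of $\Phi_m$ store file $m$. The family may depend on all of $\Phi$ and on additional randomness.
\end{defi}

This includes the policies of \cite{BG,MAA,MMY,MMA} for spatially uniform demand. For a stationary point process $X$ of intensity $\rho$, we call $d=\rho\pi R^2$ its \emph{density} and
\[
\cov(X)=\Prob\big(X\cap B_0(R)\ne\emptyset\big)
\]
its \emph{coverage}. Clearly $\cov(X)\le d$. If $\Phi_m$ has density $d_m$, the caching probability of file $m$ is $p_c(m)=d_m/\mu$. The hit probability is
\[
\Phit=\sum_{m=1}^M p_r(m)\cov(\Phi_m).
\]
Let $\Pav$ be the supremum of $\Phit$ under the \emph{average constraint} $\sum_m p_c(m)\le N$, which is the problem posed in \cite{MAA}. Let $\Pnode$ be the supremum under the \emph{per-node constraint} that every node stores at most $N$ files. Then $\Pnode\le\Pav$.

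\subsection{A Limit on Repulsive Content Placement}
The packing and covering densities of the disc are
\[
\dP=\pi/\sqrt{12}=0.9068\ldots,\qquad \dC=2\pi/\sqrt{27}=1.2091\ldots
\]
A triangular lattice with spacing $2R\cos\theta$, $0\le\theta\le\pi/6$, has density $d(\theta)=\dP/\cos^2\theta\in[\dP,\dC]$. Define $h$ on $[0,\dC]$ by
\begin{equation}\label{eq:h}
h(d)=d\quad(d\le\dP),\qquad
h(d(\theta))=\sqrt3\tan\theta+\Big(1-\frac{6\theta}{\pi}\Big)d(\theta).
\end{equation}
This is the fraction of the plane covered by the triangular lattice of density $d$. Differentiation gives $h'(d(\theta))=1-6\theta/\pi$, so $h$ is concave, nondecreasing and $1$-Lipschitz.

\begin{prop}\label{pr:FT}
{\bf Fejes T\'oth's bound in stationary form.} For every stationary $X\subset\Phi$ of density $d$ and every $\theta\in[0,\pi/6]$,
\[
\cov(X)\le \sqrt3\tan\theta+\Big(1-\frac{6\theta}{\pi}\Big)d .
\]
\end{prop}
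\begin{proof}
The inequality is classical \cite{FT}. Appendix~\ref{ap:FT} proves it with explicit remainder terms, which we need in Sect.~\ref{sec:sharp}.
\end{proof}

\section{Lattice Content Placement Design}
We first divide the storage among the files. Given a threshold $\nu\ge0$, put
\begin{equation}\label{eq:alloc}
\theta_m=\frac{\pi}{6}\Big(1-\frac{\nu}{p_r(m)}\Big)^{+},\qquad
d_m^*=\begin{cases}
\dP/\cos^2\theta_m, & p_r(m)>\nu,\\
\text{a value in }[0,\dP], & p_r(m)=\nu,\\
0, & p_r(m)<\nu.
\end{cases}
\end{equation}
If $N\mu\ge M\dC$, take $\nu=0$. Otherwise choose $\nu\in(0,p_r(1)]$ and the values in the middle case so that $\sum_m d_m^*=N\mu$. This is possible because the sum decreases from $M\dC$ to $0$ as $\nu$ grows, and the middle case fills its jumps. Files in the middle case are filled up to $\dP$ in the order of their indices, so at most one file has $0<d_m^*<\dP$. By \eqref{eq:h},
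\begin{equation}\label{eq:H}
H:=\sum_{m=1}^M p_r(m)h(d_m^*)=\nu N\mu+\sqrt3\sum_{m=1}^M p_r(m)\tan\theta_m .
\end{equation}
For $d_m^*>0$, let $s_m=2R\sqrt{\dP/d_m^*}\ge\sqrt3R$ be the spacing of the triangular lattice of density $d_m^*$. A file above the threshold thus has spacing and nominal caching probability
\begin{equation}\label{eq:closed}
s_m=2R\cos\Big(\frac{\pi}{6}\Big(1-\frac{\nu}{p_r(m)}\Big)\Big),\qquad
p_c^*(m)=\frac{d_m^*}{\mu}=\frac{2}{\sqrt3\,\lambda_t s_m^2}.
\end{equation}

In lattice content placement (LCP), the sites of these lattices hand their files to nearby nodes. The next result bounds the cost of doing so. The term that is linear in the displacement cancels by stationarity.

\begin{prop}\label{pr:perturb}
{\bf Coverage of a perturbed lattice.} Let $Z$ be a stationary marked point process whose points form a translate of a fixed triangular lattice with spacing $s\ge\sqrt3R$ and density $d$. Each site $z$ is marked as kept or lost, and carries a vector $u_z$ with $|u_z|\le R/2$. For the typical site, let $\beta$ be the probability of being lost and let $\sigma^2=\E|u_z|^2/R^2$. Then $X=\{z+u_z: z\text{ is kept}\}$ satisfies
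\[
\cov(X)\ge(1-\delta-1.21\beta)\,h(d)
\]
for each of the following values of $\delta$:
\begin{enumerate}
\item[(a)] $\delta=5\sigma^{3/2}$;
\item[(b)] $\delta=1.1\sigma^{3/2}$, if the $u_z$ are i.i.d.\ isotropic marks;
\item[(c)] $\delta=1.2\sigma^2/\sin\theta$, if the $u_z$ are as in (b) and $s=2R\cos\theta$ with $\theta>0$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{ap:perturb}.
\end{proof}

\subsection{Lattice Placement Model I (LCP-A)}
For each file with $d_m^*>0$, draw a uniformly shifted triangular lattice with spacing $s_m$, independently of $\Phi$. Each site places file $m$ at its nearest node if that node is within distance $R/2$, and is lost otherwise. To carry this out, a node needs only the lattices, its own position and the positions of the nodes within distance $R$. We write $\PA$ for the resulting hit probability.

\begin{theo}\label{th:A}
{\bf Lattice content placement (LCP).} For all $\mu>0$, $M$, $N$ and $p_r$, LCP-A satisfies the average constraint, and
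\[
\big(1-1.1\mu^{-3/4}-1.21e^{-\mu/4}\big)H\ \le\ \PA\ \le\ \Pav\ \le\ H .
\]
\end{theo}
\begin{proof}
See Appendix~\ref{ap:A}.
\end{proof}

The distribution \eqref{eq:closed} differs in kind from that of \cite[Theorem 2]{MAA}, where every file is stored and the unpopular ones are stored in proportion to their popularity. Here the files below the threshold are not stored at all. Above the threshold, the caching probabilities differ by a factor of at most $\dC/\dP=4/3$, however skewed the demand is.

\subsection{Lattice Placement Model II (LCP-B)}
Under LCP-A, as under HCP, more than $N$ files may select the same node. LCP-B avoids this by assigning the sites of all the lattices jointly. The plane is cut into rhombi of side $\mu R$. In each rhombus, the sites are matched to the nodes so that no node receives more than $N$ sites. Since the files have unequal weights, it is not enough for the average displacement to be small. The matching constructed in Appendix~\ref{ap:B} has mean squared displacement $O(R^2\log\mu/\mu)$ for \emph{each} file. We write $\PB$ for its hit probability.

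\begin{theo}\label{th:B}
{\bf Placement without cache overflow.} For $\mu\ge\mu_0$ and all $M$, $N$ and $p_r$, LCP-B satisfies the per-node constraint, and
\[
\Big(1-C\Big(\frac{\log\mu}{\mu}\Big)^{3/4}\Big)H\ \le\ \PB\ \le\ \Pnode\ \le\ H .
\]
\end{theo}
\begin{proof}
See Appendix~\ref{ap:B}.
\end{proof}

\section{The Cost of Random Cache Locations}\label{sec:sharp}
A policy that sees all of $\Phi$ could search it for unusually regular subsets, and might be expected to approach $H$ faster than LCP-A. The next bound limits what such a search can gain.

\begin{prop}\label{pr:stab}
{\bf A sharper bound for subsets of a PPP.} Let $\mu\ge\mu_0$ and $0<\theta\le1/20$. Every stationary $X\subset\Phi$ of density $d$ satisfies
\[
\cov(X)\le \sqrt3\tan\theta+\Big(1-\frac{6\theta}{\pi}\Big)d-c\,\min\Big\{\frac{\theta}{\sqrt\mu},\frac1{\theta\mu}\Big\}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{ap:stab}.
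\end{proof}

\begin{theo}\label{th:sharp}
{\bf Exact order of the loss.} Let $N\ge1$ and $\mu\ge\mu_0$.
\begin{enumerate}
\item[(i)] If there are $M=\lceil N\mu/\dP\rceil$ equally popular files, then
\[
c\,\mu^{-3/4}\le 1-\frac{\Pav}{H}\le 1-\frac{\PA}{H}\le C\mu^{-3/4}.
\]
\item[(ii)] If $p_r$ is Zipf with $0<\gamma_r<1$ and $M\ge2N\mu$, then
\[
c\,\frac{\log\mu}{\mu}\le 1-\frac{\Pav}{H}\le 1-\frac{\PA}{H}\le C\,\frac{\log\mu}{\mu}.
\]
In this part $c$, $C$ and $\mu_0$ depend on $\gamma_r$ only.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{ap:sharp}.
\end{proof}

Since $\Pnode\le\Pav$, part (i) also shows that the power of $\mu$ in Theorem~\ref{th:B} cannot be improved.

\section{Comparison of Different Content Placement Models}\label{sec:compare}
{\bf Hit probability of HCP.} The Mat\'ern type II thinning with exclusion radius $r$ gives the nodes i.i.d.\ uniform marks, and keeps a node if its mark is the smallest within distance $r$. In \cite[Proposition 4]{MAA}, its coverage is taken to equal its density whenever $r\ge R$. That identity needs $r\ge2R$, because for $r<2R$ two retained nodes can cover the same receiver. We therefore compare with a bound on the true coverage.

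\begin{prop}\label{pr:matern}
For $\mu\ge4$ and any exclusion radius, the Mat\'ern type II thinning $X$ of $\Phi$ and its density $d$ satisfy $\cov(X)\le\frac89d+\frac1{18}$.
\end{prop}
\begin{proof}
See Appendix~\ref{ap:matern}.
\end{proof}

\begin{ex}\label{ex:1}
{\bf Equally popular files at the critical load.} Let $p_r(m)=1/M$, $N\mu=\dP M$ and $\mu\ge4$, so that $H=\dP$. By concavity, the best independent placement has $d_m=\dP$ for all $m$ and achieves $1-e^{-\dP}$. By Prop.~\ref{pr:matern}, HCP achieves at most $\frac89\dP+\frac1{18}$ for any radii $r_1,\dots,r_M$ that meet the average constraint. Table~\ref{tab:1} compares these values with Theorem~\ref{th:A}. LCP-A is strictly better than every such HCP policy for $\mu\ge64$, and its advantage exceeds $0.045$ for large $\mu$.
\end{ex}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\mu$ & GCP & HCP, at most & LCP-A, at least & Any policy, at most\\
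\hline
$16$ & $0.5962$ & $0.8617$ & $0.7620$ & $0.9069$\\
$64$ & $0.5962$ & $0.8617$ & $0.8628$ & $0.9069$\\
$256$ & $0.5962$ & $0.8617$ & $0.8913$ & $0.9069$\\
$1296$ & $0.5962$ & $0.8617$ & $0.9022$ & $0.9069$\\
\hline
\end{tabular}
\caption{Hit probabilities in Example~\ref{ex:1}, evaluated from the proved formulas.}
\label{tab:1}
\end{table}

{\bf Earlier upper bounds.} For equally popular files with $M=N\mu$, the bound of \cite{GA} is $\E\min\{1,\Phi(B_0(R))/\mu\}$, which tends to $1$ as $\mu\to\infty$. By Theorems~\ref{th:A} and~\ref{th:B}, the optimum tends to $h(1)=0.962\ldots$ under either constraint.

\section{Conclusions}
In the Poisson Boolean model, the optimal hit probability over all stationary policies is $(1-o(1))H$ as $\mu\to\infty$. This holds uniformly in the library, the cache size and the demand, and under either storage constraint.

{\bf Design rule.} In a dense network it is asymptotically optimal to discard the files below a popularity threshold, and to store those above it near triangular lattices with the spacings \eqref{eq:closed}. These spacings lie between $\sqrt3R$ and $2R$.

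{\bf Limitations and open problems.} LCP needs node positions, whereas HCP needs only distances. The lower bound of Theorem~\ref{th:A} is vacuous for $\mu\le3$, and we do not claim that lattices are a good choice in sparse networks. We have not evaluated the constants in Theorems~\ref{th:B} and~\ref{th:sharp}. We also do not know whether the logarithm in Theorem~\ref{th:B} can be removed.

\appendix
Throughout the appendix we take $R=1$, so that $\lambda_t=\mu/\pi$. We use the Campbell and multivariate Mecke formulas, the mass transport principle, and basic facts on Voronoi and Delaunay tessellations \cite{LP,SW}. Let $\ell(r)$ be the area of the intersection of two unit discs whose centers are at distance $r\ge0$. Then
\begin{equation}\label{eq:lens}
\ell(2\cos\theta)=2\theta-\sin2\theta,\qquad \ell'(r)=-\sqrt{(4-r^2)^+}.
\end{equation}

\subsection{Proof of Proposition \ref{pr:FT}}\label{ap:FT}
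We may assume $\rho=d/\pi>0$. As a subset of a PPP, $X$ is almost surely in general position. As a stationary process, it is almost surely either empty or has the whole plane as its convex hull. In the latter case it has bounded Voronoi cells and a dual Delaunay triangulation. Transporting each angle of a Delaunay triangle to its vertex shows that the triangles have intensity $2\rho$. Hence the directed Delaunay edges have intensity $6\rho$. We write $\langle\cdot\rangle$ for the Palm average over directed edges.

For a directed edge $(x,x')$, let $T$ be the triangle with apex $x$ whose base is the common side of the Voronoi cells of $x$ and $x'$. Its height is $y=|x-x'|/2$. Denote its apex angle by $2\alpha\in(0,\pi)$. These triangles tile the Voronoi cells, so
\begin{equation}\label{eq:palm}
\langle\alpha\rangle=\frac\pi6,\qquad 6\rho\langle|T|\rangle\le1,\qquad 6\rho\langle|T\cap B_x(1)|\rangle=\cov(X).
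\end{equation}

Use polar coordinates at $x$, with the angle $\phi\in[-\alpha,\alpha]$ measured from the bisector of $T$. After a reflection if needed, the base is $r(\phi)=y/\cos(\phi+\zeta)$, where $0\le\zeta<\pi/2-\alpha$. Put $b=y/\cos\zeta$ and $\kappa=\tan\zeta$. For $v\le\alpha$, the part of $T$ with $|\phi|\le v$ has area
\[
A(v)=\frac{y^2}{2}\big[\tan(\zeta+v)-\tan(\zeta-v)\big]=\frac{b^2\tan v}{1-\kappa^2\tan^2v}.
\]
Let $a=\sqrt3\tan\theta\in[0,1]$, $\vartheta=\arctan(a\tan\alpha)\le\alpha$ and $G(\alpha)=\alpha-\vartheta$. Note that $\vartheta=\theta$ when $\alpha=\pi/6$. Splitting the integral $|T\cap B_x(1)|=\frac12\int\min\{1,r^2\}\,d\phi$ at $\pm\vartheta$ gives the identity
\begin{equation}\label{eq:ident}
|T\cap B_x(1)|-a|T|=G(\alpha)-D_1-D_2-D_3,
\end{equation}
where
\[
D_1=aA(\alpha)-A(\vartheta),\quad
D_2=\frac12\int_{|\phi|\le\vartheta}(r^2-1)^+d\phi,\quad
D_3=\frac12\int_{\vartheta\le|\phi|\le\alpha}(1-r^2)^+d\phi .
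\]
All three terms are nonnegative, since
\begin{equation}\label{eq:D1}
D_1=ab^2\tan\alpha\Big[\frac1{1-\kappa^2\tan^2\alpha}-\frac1{1-a^2\kappa^2\tan^2\alpha}\Big]\ge a(1-a^2)b^2\kappa^2\tan^3\alpha .
\end{equation}
Moreover,
\begin{equation}\label{eq:G}
-G''(\alpha)=\frac{a(1-a^2)\sin2\alpha}{(\cos^2\alpha+a^2\sin^2\alpha)^2}\ge a(1-a^2)\sin2\alpha\ge0 .
\end{equation}
Thus $D_4:=G(\pi/6)+G'(\pi/6)(\alpha-\pi/6)-G(\alpha)\ge0$. Put $D=D_1+D_2+D_3+D_4$. Averaging \eqref{eq:ident}, and using \eqref{eq:palm} and $G(\pi/6)=\pi/6-\theta$, we obtain
\begin{equation}\label{eq:remainder}
\cov(X)\le\sqrt3\tan\theta+\Big(1-\frac{6\theta}\pi\Big)d-6\rho\langle D\rangle .
\end{equation}
Since $D\ge0$, the proposition follows.

\subsection{Proof of Proposition \ref{pr:perturb}}\label{ap:perturb}
Let $\rho=d/\pi$. By \eqref{eq:h} and \eqref{eq:lens},
\begin{equation}\label{eq:hlens}
h(d)=\rho\big(\pi-3\ell(s)\big)\ge\rho\big(\pi-3\ell(\sqrt3)\big)=\tfrac{3\sqrt3}2\rho .
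\end{equation}
Let $K$ count the sites, kept or lost, with $z+u_z\in B_0(1)$. We have $1\{K\ge1\}\ge K-\binom K2$. The probability that $K$ counts some lost site is at most $\pi\rho\beta$. With $\E^0$ denoting the Palm expectation at a site, Campbell's formula gives
\[
\cov(X)\ge\rho\Big[\pi-\pi\beta-\frac12\sum_{z\ne0}\E^0\ell(|z+u_z-u_0|)\Big].
\]
Sites other than the six nearest neighbors have $|z|\ge\sqrt3s\ge3$, so their terms vanish. For a nearest neighbor $z$, put $t=(u_z-u_0)\cdot z/s\in[-1,1]$. Then $|z+u_z-u_0|\ge s+t$, and the term is at most $\E^0\ell(s+t)$. The Palm law is invariant under the shift by $z$, so $u_z$ and $u_0$ have the same law. Hence $\E^0t=0$ and $\E^0t^2\le4\sigma^2$.

Suppose that $\E^0\ell(s+t)\le\ell(s)+\epsilon$ for all six neighbors. Then $\cov(X)\ge h(d)-3\rho\epsilon-\pi\rho\beta$. By \eqref{eq:hlens} and $2\pi/(3\sqrt3)<1.21$, the claim holds with $\delta=2\epsilon/\sqrt3$. It remains to find $\epsilon$ in each case.

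The function $(4-r^2)^+$ is $4$-Lipschitz, so $|\ell'(r)-\ell'(r')|\le2|r-r'|^{1/2}$.

(a) Integration gives $\ell(s+t)\le\ell(s)+\ell'(s)t+\frac43|t|^{3/2}$. By Jensen's inequality we may take $\epsilon=\frac43(4\sigma^2)^{3/4}$, and then $\delta\le5\sigma^{3/2}$.

(b) Now $t$ is symmetric and $\E^0t^2=\sigma^2$. We have
\[
\ell(s+t)+\ell(s-t)-2\ell(s)\le\int_0^{|t|}2\sqrt{2v}\,dv=\tfrac{4\sqrt2}3|t|^{3/2}.
\]
So we may take $\epsilon=\frac{2\sqrt2}3\sigma^{3/2}$, and then $\delta\le1.1\sigma^{3/2}$.

(c) Since $\sqrt{4-s^2}=2\sin\theta$, we also have $|\ell'(r)-\ell'(s)|\le2|r-s|/\sin\theta$. So we may take $\epsilon=\sigma^2/\sin\theta$, and then $\delta\le1.2\sigma^2/\sin\theta$.

\subsection{Proof of Theorem \ref{th:A}}\label{ap:A}
Consider any policy with $\sum_md_m\le N\mu$. Since $p_r(m)(1-6\theta_m/\pi)\le\nu$, Prop.~\ref{pr:FT} with $\theta=\theta_m$ gives
\begin{equation}\label{eq:dual}
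p_r(m)\cov(\Phi_m)\le\sqrt3\,p_r(m)\tan\theta_m+\nu d_m .
\end{equation}
Summing over $m$ and using \eqref{eq:H} yields $\Pav\le H$.

Under LCP-A, file $m$ has density at most $d_m^*$, so the average constraint holds. Let $u_z$ be the vector from a kept site $z$ to its node, and let $u_z=0$ at a lost site. The discs $B_z(1/2)$ around the sites of one lattice are disjoint, so the $u_z$ are i.i.d.\ and isotropic. A site is lost with probability $\beta=e^{-\mu/4}$. The squared distance from a site to the nearest node is exponential with mean $1/\mu$, so $\sigma^2\le1/\mu$. Apply Prop.~\ref{pr:perturb}(b) to each file and sum with the weights $p_r(m)$.

\subsection{Proof of Theorem \ref{th:B}}\label{ap:B}
The upper bound follows from Theorem~\ref{th:A}. For the construction, let $\Lambda$ be the triangular lattice with unit spacing. Let $\T=\mathbb{R}^2/\mu\Lambda$ be the torus, with area $V=\sqrt3\mu^2/2$, and put $\bar n=\lambda_tV$. For an integer $k\ge1$, a \emph{$k$-grid} is the set $U+(\mu/k)\Lambda\subset\T$, where $U$ is uniform on $\T$. Its $k^2$ points are labeled by their offsets from $U$. In particular, a $1$-grid is a single uniform point.

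The following lemma uses the smoothing and Hessian estimate of \cite{AST,AG} and the flow of \cite{DM}. We need it for grids, and for each point separately.

\begin{lem}\label{le:spread}
Let $\mu\ge\mu_0$, and consider independent grids with $S\ge\bar n/2$ points in total. There is an event $\mathcal E$ with $\Prob(\mathcal E)\ge1-1/\mu$, on which each point $z$ is given a probability measure $Q_z$ on $\T$ with a smooth density, such that:
\begin{enumerate}
\item[(i)] $S^{-1}\sum_zQ_z$ is the uniform distribution;
\item[(ii)] $\E\big[1_{\mathcal E}\int\dist(z,y)^2Q_z(dy)\big]\le C\log\mu/\mu$ for every labeled point $z$;
\item[(iii)] a common translation of the grids preserves $\mathcal E$ and translates each $Q_z$.
\end{enumerate}
\end{lem}

\begin{proof}
Let the $j$th grid be a $k_j$-grid with shift $U_j$. Put $\rho_j=k_j^2/V$ and $\tau=\sum_j\rho_j=S/V\ge\mu/(2\pi)$. Let $t=C_0\log\mu/\mu$, with an absolute constant $C_0\ge1$ to be fixed below. Let $\Gamma_j$ be the set of nonzero $\xi$ with $\xi\cdot z\in2\pi\mathbb{Z}$ for all $z\in(\mu/k_j)\Lambda$. Define the real functions
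\[
\psi_j(x)=\rho_j\sum_{\xi\in\Gamma_j}|\xi|^{-2}e^{-t|\xi|^2}e^{\mathrm{i}\xi\cdot(x-U_j)},\qquad \psi=\frac1\tau\sum_j\psi_j .
\]
Let $g$ be an independent centered Gaussian vector with covariance $2tI$. Given the grids, choose $z$ uniformly among the $S$ points. Comparing Fourier coefficients shows that $z+g$ has density $1-\Delta\psi$ with respect to the uniform distribution.

The set $\Gamma_j\cup\{0\}$ is a triangular lattice with spacing $b_j=4\pi k_j/(\sqrt3\mu)\ge1/\mu$, and $\rho_j\le b_j^2$. Its $i$th hexagonal shell has $6i$ points, with norms in $[ib_j/2,\,ib_j]$. Therefore
\begin{equation}\label{eq:sums}
\rho_j\sum_{\xi\in\Gamma_j}|\xi|^qe^{-t|\xi|^2}\le Cb_j^{2+q}\sum_{i\ge1}i^{1+q}e^{-tb_j^2i^2/4}\le
\begin{cases}Ct^{-1-q/2},&q=0,1,\\ C\log\mu,&q=-2.\end{cases}
\end{equation}

Let $\mathcal E$ be the event that all second partial derivatives of $\psi$ are at most $1/8$ in absolute value everywhere on $\T$. Fix $x$ and one such derivative $\partial^2$. The variables $\partial^2\psi_j(x)$ are independent and centered. By \eqref{eq:sums} they are bounded by $C/t$, and by Parseval's identity their variances are at most $C\rho_j/t$. Bernstein's inequality gives
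\[
\Prob\big(|\partial^2\psi(x)|>1/16\big)\le2e^{-c\tau t}\le2\mu^{-cC_0/(2\pi)},
\]
with $c$ independent of $C_0$. There are at most $S=\tau V$ grids, so by \eqref{eq:sums} the third derivatives of $\psi$ are bounded by $CVt^{-3/2}\le C\mu^4$. It is thus enough to have the bound $1/16$ on a net of $O(\mu^{10})$ points. For a large enough $C_0$, the union bound gives $\Prob(\mathcal E^c)\le1/\mu$.

On $\mathcal E$, the densities $f_r=1-(1-r)\Delta\psi$, $0\le r\le1$, are at least $3/4$. They solve $\partial_rf_r+\operatorname{div}(f_rv_r)=0$ for the smooth field $v_r=-\nabla\psi/f_r$. Hence the time-one flow $F$ of $v_r$ is a diffeomorphism that carries $f_0=1-\Delta\psi$ to $f_1=1$. Let $Q_z$ be the law of $F(z+g)$ given the grids. Then (i) and (iii) hold.

On $\mathcal E$, the field $\nabla\psi$ is $\frac14$-Lipschitz. The length $l$ of the trajectory started at $x$ therefore satisfies $l\le\frac43(|\nabla\psi(x)|+l/4)$, that is, $l\le2|\nabla\psi(x)|$. It follows that
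\[
\dist\big(z,F(z+g)\big)\le\tfrac32|g|+2|\nabla\psi(z)| .
\]
If $z$ belongs to grid $j$, then $\nabla\psi_j(z)=0$ by the symmetry $\xi\mapsto-\xi$. Given $U_j$, the other $\nabla\psi_i(z)$ are independent and centered, and $\E|\nabla\psi_i(z)|^2\le C\rho_i\log\mu$ by Parseval's identity and \eqref{eq:sums}. So $\E|\nabla\psi(z)|^2\le C\log\mu/\tau$. Together with $\E|g|^2=4t$, this proves (ii).
\end{proof}

\emph{Step 1: the sites.} Give each file with $d_m^*>0$ an independent $k_m$-grid, where $k_m=\lfloor\mu/s_m\rfloor$, and omit the file if $k_m=0$. The spacing of this grid is at least $\sqrt3$, and its density $d_m'=\pi k_m^2/V$ lies in $[d_m^*-C/\mu,\,d_m^*]$. Thus $\sum_mk_m^2\le N\bar n$. Add independent $1$-grids that carry no file, until there are $S=\lfloor N\bar n\rfloor$ sites. Lemma~\ref{le:spread} provides an event $\mathcal E$ and measures $Q_z$.

\emph{Step 2: the assignment.} Let the nodes be a PPP of intensity $\lambda_t$ on $\T$, independent of the sites and labeled in a random order. Given their number $n$, they are $n$ independent $1$-grids. Let $\mathcal E'$ be the event that $n\ge\bar n/2$ and that the event of Lemma~\ref{le:spread} holds for the nodes. Then $\Prob(\mathcal E')\ge1-2/\mu$. On $\mathcal E'$, let $Q'_x$ be the measure given to node $x$, and let $q_x$ be $1/n$ times its density with respect to the uniform distribution. By (i), $\sum_xq_x\equiv1$. Define
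\[
w(z,x)=1_{\mathcal E\cap\mathcal E'}\,\min\{1,n/\bar n\}\int q_x(y)\,Q_z(dy).
\]
On $\mathcal E\cap\mathcal E'$, property (i) gives
\[
\sum_xw(z,x)=\min\{1,n/\bar n\}\le1,\qquad \sum_zw(z,x)=\min\{1,n/\bar n\}\frac Sn\le N .
\]
The nonnegative matrices with row sums at most $1$ and column sums at most $N$ form a polytope with $0$--$1$ vertices, by total unimodularity of bipartite incidence matrices \cite{Sch}. Using a fixed triangulation of this polytope, draw a random vertex whose mean is $w$. It assigns site $z$ to node $x$ with probability $w(z,x)$, and gives no node more than $N$ sites.

A site is kept if it is assigned to a node within distance $1/2$. That node then stores the file of the site, and $u_z$ is the vector from the site to the node. All other sites are lost and have $u_z=0$.

\emph{Step 3: the displacement.} Put $W(y)=\E[1_{\mathcal E'}\sum_xq_x(y)\dist(y,x)^2]$. By (iii), $W$ does not depend on $y$. Averaging over $y$ and using (ii) gives $W\le C\log\mu/\mu$. The sites and the nodes are independent, so for every labeled site $z$,
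\[
\E\sum_xw(z,x)\dist(z,x)^2\le2\,\E\Big[1_{\mathcal E}\int\dist(z,y)^2Q_z(dy)\Big]+2W\le C\frac{\log\mu}\mu .
\]
A site is unassigned with probability at most $3/\mu+\E(1-n/\bar n)^+\le3/\mu+\bar n^{-1/2}$. With Markov's inequality, this shows that $\sigma^2$ and $\beta$ are at most $C\log\mu/\mu$ for every file.

By (iii), the matrix $w$ is unchanged by a common translation of the sites and the nodes. The periodic extension of each marked grid is therefore stationary. By Prop.~\ref{pr:perturb}(a), every point of $\T$ is covered by file $m$ with probability at least $(1-C(\log\mu/\mu)^{3/4})h(d_m')$.

\emph{Step 4: the plane.} Tile $\mathbb{R}^2$ by the fundamental rhombi of $\mu\Lambda$, with an independent uniform offset. Identify each rhombus with $\T$, and run Steps 1 and 2 independently on the nodes of $\Phi$ in each rhombus. This is LCP-B. It is stationary and meets the per-node constraint.

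A point at distance more than $1$ from the boundary of its rhombus has the same unit disc in the plane as in the torus. The origin is such a point with probability at least $1-C/\mu$, and this event depends only on the offset. Hence
\[
\PB\ge\big(1-C(\log\mu/\mu)^{3/4}\big)\sum_{m:\,d_m^*>0}p_r(m)h(d_m').
\]
Since $h$ is $1$-Lipschitz, the sum is at least $H-(C/\mu)\sum_{m:\,d_m^*>0}p_r(m)$. At most one file has $0<d_m^*<\dP$, and it is not file $1$ because $N\mu\ge\dP$. The other files with $d_m^*>0$ have $h(d_m^*)\ge\dP$. So $\sum_{m:\,d_m^*>0}p_r(m)\le2H/\dP$, which completes the proof.

\subsection{Proof of Proposition \ref{pr:stab}}\label{ap:stab}
If $d\le1/2$, the claim follows from $\cov(X)\le d$ and $\sqrt3\tan\theta-6\theta d/\pi\ge0.7\theta$. Assume $d>1/2$, and use the notation of Appendix~\ref{ap:FT}. Define the \emph{defect} $\chi$ of a Delaunay edge $(x,x')$, and a function $\omega$, by
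\[
\chi=\min\big\{1,\ \big||x-x'|-2\cos\theta\big|\big\},\qquad \omega(u)=\min\{\theta u,\ u^2/\theta\}.
\]
The ratio $\omega(u)/u$ is nondecreasing, and $\omega(Ku)\le K^2\omega(u)$ for $K\ge1$.

\begin{lem}\label{le:local}
For $0<\theta\le1/20$, every directed edge satisfies $D\ge c\,\omega(\chi)$.
\end{lem}

\begin{proof}
Here $\theta\le a<0.09$. By \eqref{eq:G}, $G$ is concave and $-G''\ge c\theta$ on $[\pi/12,\pi/3]$. Hence $D_4\ge c\theta(\alpha-\pi/6)^2$ for all $\alpha\in(0,\pi/2)$. Since $\omega(\chi)\le\theta$, this settles the case $|\alpha-\pi/6|\ge\pi/12$.

Now let $\pi/12\le\alpha\le\pi/4$. Then $c\theta\le\vartheta\le a\le2\theta$ and $2\vartheta\le\alpha$. Put $t=|y-\cos\vartheta|$. We show that $D\ge c\,\omega(t)$ by considering three cases.

\emph{Case 1: $y\ge\cos\vartheta$.} For $\phi=\vartheta-v$ with $0\le v\le\vartheta$, we have $r\ge y/\cos\phi$. So $(r^2-1)^+\ge(y-\cos\phi)^+\ge(t-2\vartheta v)^+$, and
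\[
D_2\ge\frac12\int_0^\vartheta(t-2\vartheta v)^+dv\ge\frac18\min\{\vartheta t,\ t^2/\vartheta\}\ge c\,\omega(t).
\]

\emph{Case 2: $y<\cos\vartheta$ and $\zeta\le2\vartheta$.} For $\phi=-\vartheta-v$ with $0\le v\le\vartheta$, we have $|\phi+\zeta|\le|\phi|$, and so $r\le y/\cos\phi$. Thus $(1-r^2)^+\ge(\cos\phi-y)^+\ge(t-2\vartheta v)^+$. The same integral gives $D_3\ge c\,\omega(t)$.

\emph{Case 3: $y<\cos\vartheta$ and $\zeta>2\vartheta$.} On $[-2\vartheta,-\vartheta]$ we have $r\le b$, so $D_3\ge\frac\vartheta2(1-b)^+$. By \eqref{eq:D1}, $D_1\ge c\theta b^2\kappa^2$. If $b\le1/2$, then $t\le1\le2(1-b)$. If $b>1/2$, then
\[
t\le1-y=(1-b)+b(1-\cos\zeta)\le(1-b)^++2b^2\kappa^2 .
\]
In both situations $D_1+D_3\ge c\theta t\ge c\,\omega(t)$.

Finally, $0\le\partial\vartheta/\partial\alpha\le2a$ on $[\pi/12,\pi/4]$, so $|\cos\vartheta-\cos\theta|\le2a^2|\alpha-\pi/6|$. Thus $\chi\le2t+C\theta^2|\alpha-\pi/6|$, and
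$\omega(\chi)\le C\omega(t)+C\theta^3(\alpha-\pi/6)^2\le CD$.
\end{proof}

\begin{lem}\label{le:strip}
Let $\mu\ge\mu_0$, $0\le\theta\le\pi/6$ and $\eta=1/(40\sqrt\mu)$. Every stationary $X\subset\Phi$ of density $d>1/2$ has $\langle\chi\rangle\ge\eta$.
\end{lem}

\begin{proof}
Suppose that $\langle\chi\rangle<\eta$, and put $k=\lceil3\log\mu\rceil$. A \emph{flag} is an ordered triple $(x_1,x_2,x_3)$ that forms a Delaunay triangle of $X$. Flags have intensity $12\rho$. Map a flag to $(x_2,x_3,x_4)$, where $x_4$ is the third vertex of the other triangle on the edge $x_2x_3$. This map is a bijection that commutes with translations. By mass transport, it preserves Palm averages over flags.

Iterating the map gives a strip $x_1,\dots,x_{k+2}$ with $2k+1$ edges of the forms $x_ix_{i+1}$ and $x_ix_{i+2}$. Every directed edge occurs in exactly two flags as $(x_1,x_2)$, and in exactly two as $(x_1,x_3)$. So each edge of the strip of the typical flag has mean defect $\langle\chi\rangle$. Call a strip \emph{regular} if its defects sum to at most $6k\eta$. By Markov's inequality, at least half of the flags start a regular strip. Regular strips therefore have intensity at least $6\rho>3/\pi$.

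For large $\mu$ we have $6k\eta<1$, so no defect in a regular strip is truncated. All its triangles then have angles $\pi/3+O(k\eta)$. Consecutive triangles lie on opposite sides of their common edge, so the path $x_1,x_2,\dots$ turns alternately left and right by $2\pi/3+O(k\eta)$. Every step thus makes an angle of at most $\pi/3+O(k^2\eta)<\pi/2$ with one fixed direction. In particular, $x_1,\dots,x_{k+2}$ are distinct points of $\Phi$.

We now bound the volume of the set of tuples with these length constraints. Given $x_1$, the point $x_2$ lies in a disc of area $9\pi$. Given $x_i$ and $x_{i+1}$, the map
\[
x_{i+2}\mapsto\big(|x_{i+2}-x_i|,\ |x_{i+2}-x_{i+1}|\big)
\]
is at most two-to-one. Its Jacobian is, in absolute value, the sine of the angle at $x_{i+2}$, which is at least $1/2$. The resulting $2k$ lengths lie in an $\ell^1$-ball of radius $6k\eta$, whose volume is $(12k\eta)^{2k}/(2k)!\le(6e\eta)^{2k}$. By the Mecke formula, the intensity of such tuples in $\Phi$ is at most
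\[
\lambda_t^{k+2}\cdot9\pi\cdot4^k(6e\eta)^{2k}=\frac{9\mu^2}\pi\Big(\frac{144e^2}{1600\pi}\Big)^k\le3\mu^2e^{-k}\le\frac3\mu .
\]
For $\mu>\pi$ this contradicts the lower bound $3/\pi$.
\end{proof}

Put $u_0=\eta/2$. Since $\omega(u)/u$ is nondecreasing, $\omega(u)\ge(u-u_0)\omega(u_0)/u_0$ for all $u\ge0$. The two lemmas give
\[
\langle D\rangle\ge c\langle\omega(\chi)\rangle\ge c\,\omega(u_0)\ge c\,80^{-2}\,\omega(\mu^{-1/2}).
\]
Inserting this in \eqref{eq:remainder} and using $6\rho>3/\pi$ proves the proposition.

\subsection{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}
(i) The upper bound is Theorem~\ref{th:A}. Here $\nu=1/M$ and $H=N\mu/M$, so $0\le\dP-H\le\dP/M\le1/\mu$. Apply Prop.~\ref{pr:stab} to every file with $\theta=c_1\mu^{-1/4}$, where $0<c_1\le1/20$, and average over the files. Since $6\dP/\pi=\sqrt3$,
\begin{align*}
\Pav&\le H+\sqrt3(\tan\theta-\theta)+\frac{6\theta}\pi(\dP-H)-cc_1\mu^{-3/4}\\
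&\le H-c_1\big(c-c_1^2-2\mu^{-1/2}\big)\mu^{-3/4}.
\end{align*}
Choosing $c_1^2\le c/2$ and $\mu$ large gives the lower bound.

(ii) In this part, constants may depend on $\gamma_r$, and $\asymp$ denotes equality up to such constants. Since $N\mu<M\dP$, we have $p_r(M)\le\nu\le p_r(1)$. So there is a real $K\in[1,M]$ with $p_r(m)=\nu(K/m)^{\gamma_r}$ for all $m$. From \eqref{eq:alloc}, $(K-1)\dP\le N\mu\le K\dC$, and hence $K\asymp N\mu$. Also
\[
\nu N\mu\le H\le\sum_{m\le K}p_r(m)\le\frac{\nu K}{1-\gamma_r},
\]
so $H\asymp\nu K$. For $m\le K$, put $x_m=1-m/K$. Then $\frac\pi6\gamma_rx_m\le\theta_m\le x_m$. The $x_m$ are spaced by $1/K$, and $1/K\le\mu^{-1/4}$ for large $\mu$. Comparison with an integral gives
\begin{equation}\label{eq:harm}
\sum_{m:\ \mu^{-1/4}\le x_m\le\bar x}\frac1{x_m}\asymp K\log\mu\qquad\text{for }\bar x\in\{1/20,\ 1/2\}.
\end{equation}

For the lower bound, consider the files with $\mu^{-1/4}\le x_m\le1/20$. For each of them, Prop.~\ref{pr:stab} lowers the right side of \eqref{eq:dual} by at least $c\nu/(\mu x_m)$. By \eqref{eq:harm}, $H-\Pav\ge c\nu K\log\mu/\mu$.

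For the upper bound, apply Prop.~\ref{pr:perturb} to LCP-A, with $\sigma^2\le1/\mu$ and $\beta=e^{-\mu/4}$. The terms involving $\beta$ contribute $O(He^{-\mu/4})$ to $H-\PA$. We split the terms involving $\delta$ into three groups.
\begin{itemize}
\item By part (c), the files with $x_m>1/2$ contribute $O(H/\mu)$.
\item At most $K\mu^{-1/4}+1$ files have $x_m<\mu^{-1/4}$, and they have $p_r(m)\le2\nu$. By part (b), they contribute $O(\nu K/\mu)$.
\item The remaining files also have $p_r(m)\le2\nu$. By part (c) and \eqref{eq:harm}, they contribute $O(\nu K\log\mu/\mu)$.
\end{itemize}
Dividing by $H\asymp\nu K$ completes the proof.

\subsection{Proof of Proposition \ref{pr:matern}}\label{ap:matern}
The density of the thinning is $d=(1-e^{-\mu r^2})/r^2$ \cite{MAA}. It decreases in $r$ and increases in $\mu$. We must show that $d-\cov(X)\ge(d-\frac12)/9$. This follows from $\cov(X)\le\min\{d,1\}$ if $d\le1/2$ or $d\ge17/16$. Since $\mu\ge4$, the latter case includes all $r\le0.9$. So assume $r>0.9$ and $d>1/2$, and note that $r\le d^{-1/2}$.

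Let $K$ be the number of points of $X$ in $B_0(1)$. These points are more than $r$ apart. Among any six points of a unit disc, two are within distance $1$, so $K\le5$ if $r\ge1$. For $r>0.9$ we have $K\le7$. Indeed, among eight points, seven would have norm in $[0.45,1]$, and two of these would subtend an angle of at most $2\pi/7$. If their norms are $u$ and $v$, their squared distance is at most $u^2+v^2-2uv\cos(2\pi/7)$. This convex function is below $0.81$ at the four corners of $[0.45,1]^2$, which is a contradiction.

Consider two nodes more than $r$ apart, with given marks. Each is retained exactly when a certain region is empty of the remaining marked PPP. The void probability of a union is at least the product of the void probabilities. So the second-order product density of $X$ is at least $(d/\pi)^2$ at distances above $r$. With $K_{\max}$ equal to $7$ or $5$ as above,
\[
d-\cov(X)=\E(K-1)^+\ge\frac{\E[K(K-1)]}{K_{\max}}\ge\frac{d^2F(r)}{K_{\max}},\qquad F(r)=\frac2\pi\int_r^2v\,\ell(v)\,dv .
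\]
We have $F(1)=3\sqrt3/(4\pi)>0.413$. For $0.9<r<1$, this gives $d-\cov(X)\ge0.059d^2$.

On $[1,2]$ we have $\ell(v)\le(2-v)\sqrt{4-v^2}\le-v\ell'(v)$, so $v\ell(v)$ is nonincreasing there. Since $2\ell(1)/\pi<0.783$, it follows that $F(r)\ge0.413-0.783(r-1)$ for $r\ge1$. Using $r\le d^{-1/2}$ and $d^{3/2}\le0.625d^2+0.4d$, we get for $r\ge1$
\[
d-\cov(X)\ge\tfrac15\big(1.196d^2-0.783d^{3/2}\big)\ge0.141d^2-0.063d .
\]
Subtracting $(d-\frac12)/9$ from $0.059d^2$ or from $0.141d^2-0.063d$ leaves a quadratic with negative discriminant. This proves the claim in both ranges of $r$.

\end{document}
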